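# A SHORT ENERGY PROOF THAT RD-LMMSE ESTIMATION IS RESILIENT TO WHITE LINK NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The resilient distributed linear minimum mean-square error (RD-LMMSE) algorithm of Schizas, Giannakis and Ribeiro is analyzed by elementary means. Their main theorem concerns sensor networks with nonsingular data covariance, connected bridge neighborhoods and zero-mean white link noise. It asserts that the local estimates converge in the mean to the centralized one, and that their covariance is bounded and convergent. We deduce these assertions from one telescoping energy identity, without optimization theory or spectral analysis. The limiting covariance is obtained as a series, which sums to the published eigenvector formula whenever the transition matrix is diagonalizable. An example shows that the published formula can fail otherwise.

## 1. INTRODUCTION

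Sensors in an ad hoc wireless sensor network (WSN) can agree on an estimate by repeatedly exchanging messages with their neighbors. When the links are noisy, plain averaging accumulates the noise and its variance grows without bound [12]. The RD-LMMSE algorithm of Schizas, Giannakis and Ribeiro [9] avoids this by reading the estimate from the increments of a local state, an idea related to the continuous-time scheme of [1]. Their main result, [9, Prop. 4], is that these increments converge in the mean to the LMMSE estimator and have a bounded, convergent covariance.

However, the route laid out in [9], with details deferred to [10], is long. It recasts the estimator as a constrained program, invokes convergence of the alternating direction method of multipliers (ADMM) [2], eliminates the multipliers, passes to running sums, and then analyzes the eigenstructure of a nonsymmetric transition matrix. Later work treats noisy average consensus [5], the spectrum of ADMM for costs twice differentiable at the optimum [6], and linear rates [8, 11] or steady-state errors [7] for smooth strongly convex costs. These results do not apply directly, since the local LMMSE costs carry equality constraints and need not be strongly convex.

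Here we work with the RD-LMMSE recursion alone, and use no result of the papers above. With $\mathbf A$ denoting its transition matrix, one telescoping sum shows that $\mathbf A^{m+1}-\mathbf A^m$ is square summable in $m$. This fact yields: i) convergence in the mean; ii) boundedness and convergence of the covariance; and iii) the location of the eigenvalues of $\mathbf A$, which is needed only to rewrite the limit in the form given in [9]. Thus one short computation replaces both the ADMM convergence theorem and the eigenvalue stability analysis.¹

The energy itself is not new. It is the usual ADMM Lyapunov function [3, App. A], in the running-sum form of Makhdoumi and Ozdaglar [8, Prop. 2], which is the closest earlier argument. Mechanical and electrical readings of such energies appear in [13] and [4]. The simplification comes from applying the energy to *every* free trajectory of $\mathbf A$, so that it controls the transient and the response to each noise sample at once.

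Specifically, Section 2 states the algorithm and the assumptions, Section 3 treats ideal links, and Section 4 proves the theorem. Two conditions left implicit in [9] are made explicit: the bridge neighborhoods must be connected, and the eigenvector formula presupposes an eigenbasis. Section 5 shows that neither can be dropped.

¹ To our knowledge, [10] contains the only earlier proof. Our comparison is with the route described in [9]; we have not examined the details in [10].

## 2. PROBLEM FORMULATION AND PRELIMINARIES

Sensor $j\in[1,J]$ observes $\mathbf x_j\in\mathbb R^{L_j}$, and $\mathbf x\in\mathbb R^L$ stacks all observations. The signal $\mathbf s$ has dimension $p$, and $n:=L+p$. Let $\mathbf C_{x_j}$ be the $j$-th block row of the covariance matrix $\mathbf C_{xx}$, and $\mathbf C_{sx_j}$ the $j$-th block column of the cross-covariance $\mathbf C_{sx}$. Every sensor seeks the vector $\boldsymbol\theta$, where

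$$
\hat{\mathbf s}_{\rm lmmse}:=\mathbf C_{sx}\mathbf C_{xx}^{-1}\mathbf x,\qquad
\boldsymbol\theta:=[\hat{\mathbf s}_{\rm lmmse};\,\mathbf C_{xx}^{-1}\mathbf x],\qquad
\mathbf z:=\mathbf 1_J\otimes\boldsymbol\theta. \tag{1}
$$

Semicolons denote vertical stacking. A vector $\mathbf u\in\mathbb R^{Jn}$ has blocks $\mathbf u_j\in\mathbb R^n$, and $\|\mathbf u\|_{\mathbf X}^2:=\mathbf u^T\mathbf X\mathbf u$.

Links are symmetric, and the neighborhood $\mathcal N_j$ includes $j$. A set $\mathcal B$ of sensors act as bridges, and $\mathcal B_j:=\mathcal N_j\cap\mathcal B$. We assume that:

**(a1)** The bridge neighborhoods are connected; i.e., the sets $\{\mathcal N_b\}_{b\in\mathcal B}$ cover $[1,J]$, and any two are joined by a chain of such sets in which consecutive members intersect.

**(a2)** $\mathbf C_{xx}$ is nonsingular.

Assumption (a1) says that agreement within each bridge neighborhood forces global agreement, which is the stated purpose of [9, Def. 1]. Assumption (a2) is part of scenario (s2) in [9].

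Given arbitrary penalties $c_j,d_j>0$, define

$$
\begin{aligned}
\mathbf P_j&:=\operatorname{diag}(c_j\mathbf I_p,d_j\mathbf I_L), & \mathbf D&:=\operatorname{diag}_j(|\mathcal B_j|\mathbf P_j),\\
\mathbf R_j&:=\big[\,\mathbf I_p,\ -J[\mathbf 0\cdots\mathbf C_{sx_j}\cdots\mathbf 0]\,\big], & \mathbf H&:=\operatorname{diag}_j(2\mathbf R_j^T\mathbf R_j),\\
\mathbf C_j&:=[\,\mathbf 0_{L_j\times p},\ \mathbf C_{x_j}], & \mathbf C&:=\operatorname{diag}_j(\mathbf C_j).
\end{aligned} \tag{2}
$$

The matrix $\mathbf F:=\mathbf H+\mathbf D$ is positive definite and $\mathbf C$ has full row rank, so we may set

$$
\mathbf Q:=\mathbf F^{-1}\mathbf C^T(\mathbf C\mathbf F^{-1}\mathbf C^T)^{-1},\qquad
\mathbf M:=(\mathbf I-\mathbf Q\mathbf C)\mathbf F^{-1},\qquad
\hat{\mathbf x}:=\mathbf Q\mathbf x. \tag{3}
$$

With $\mathbf S_b:=\sum_{j\in\mathcal N_b}\mathbf P_j$, the averaging done by the bridges is described by the symmetric matrix $\mathbf W$ given by

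$$
\bar{\mathbf u}_b:=\mathbf S_b^{-1}\sum_{j\in\mathcal N_b}\mathbf P_j\mathbf u_j,\qquad
(\mathbf W\mathbf u)_j:=\mathbf P_j\sum_{b\in\mathcal B_j}\bar{\mathbf u}_b. \tag{4}
$$

The matrices $\mathbf M$ and $\mathbf W$ are called $\mathbf F_G$ and $\mathbf W_E$ in [9]. With $\mathbf A_1:=\mathbf M(\mathbf D-2\mathbf W)$ and $\mathbf A_2:=\mathbf M\mathbf W$, the RD-LMMSE recursion [9, eq. (23)] is

$$
\boldsymbol\varphi(k+1)=\hat{\mathbf x}+(\mathbf I-\mathbf A_1)\boldsymbol\varphi(k)-\mathbf A_2\boldsymbol\varphi(k-1)+\mathbf w(k),\qquad k\ge0. \tag{5}
$$

The estimate at sensor $j$ is the $j$-th block of $\delta\boldsymbol\varphi(k):=\boldsymbol\varphi(k)-\boldsymbol\varphi(k-1)$. In [9], $\boldsymbol\varphi(0)=\hat{\mathbf x}$ and $\boldsymbol\varphi(-1)=\mathbf 0$; here any deterministic initial values are allowed. Expectations are over the link noise, with $\mathbf x$ fixed, and we assume that:

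**(a3)** The vectors $\mathbf w(k)$ have zero mean and a common finite covariance $\boldsymbol\Sigma$, and are uncorrelated across time.

This covers the model of [9], where $\mathbf w(k)=\bar{\boldsymbol\eta}(k)+\bar{\boldsymbol\eta}_b(k)$ is the sum of two uncorrelated white terms, caused by transmissions from and to the bridges. There $\boldsymbol\Sigma=\mathbf C_{\bar\eta\bar\eta}+\mathbf C_{\bar\eta_b\bar\eta_b}$.

Three observations follow from the definitions. First, (3) and $\mathbf C\mathbf Q=\mathbf I$ give

$$
\mathbf M=\mathbf M^T,\qquad \mathbf C\mathbf M=\mathbf 0,\qquad \mathbf M\mathbf F=\mathbf I-\mathbf Q\mathbf C. \tag{6}
$$

Second, let $\mathbf K:=\mathbf D-\mathbf W$. Expanding the squares gives

$$
\|\mathbf u\|_{\mathbf W}^2=\sum_{b\in\mathcal B}\|\bar{\mathbf u}_b\|_{\mathbf S_b}^2,\qquad
\|\mathbf u\|_{\mathbf K}^2=\sum_{b\in\mathcal B}\sum_{j\in\mathcal N_b}\|\mathbf u_j-\bar{\mathbf u}_b\|_{\mathbf P_j}^2. \tag{7}
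$$

Hence, by (a1), $\ker\mathbf K$ consists of the vectors with equal blocks. Moreover,

$$
\mathbf F=\mathbf H+\mathbf W+\mathbf K,\qquad \mathbf H,\mathbf W,\mathbf K\succeq\mathbf 0. \tag{8}
$$

Third, $\mathbf C(\mathbf 1_J\otimes\mathbf I_n)=[\mathbf 0,\ \mathbf C_{xx}]$ and $\sum_j\mathbf R_j=J[\mathbf I_p,\ -\mathbf C_{sx}]$. Therefore

$$
\mathbf K\mathbf z=\mathbf 0,\qquad \mathbf C\mathbf z=\mathbf x,\qquad \textstyle\sum_j\mathbf R_j\boldsymbol\theta=\mathbf 0, \tag{9}
$$

and, by (a2),

$$
\mathbf K\mathbf u=\mathbf 0,\ \ \mathbf C\mathbf u=\mathbf 0\quad\Longrightarrow\quad
\exists\,\mathbf t\in\mathbb R^p:\ \ \mathbf u_j=[\mathbf t;\mathbf 0]\ \text{ and }\ \mathbf R_j\mathbf u_j=\mathbf t\quad\forall j. \tag{10}
$$

## 3. RD-LMMSE WITH IDEAL LINKS

In this section $\mathbf w(k)=\mathbf 0$. Since $\mathbf A_1+\mathbf A_2=\mathbf M\mathbf K$, recursion (5) becomes

$$
\delta\boldsymbol\varphi(k+1)=\hat{\mathbf x}+\mathbf M\,[\mathbf W\,\delta\boldsymbol\varphi(k)-\mathbf K\boldsymbol\varphi(k)]. \tag{11}
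$$

We first find one solution whose increments are exactly the desired estimates.

**Lemma 1** *Under (a1) and (a2), there is a vector $\mathbf a$ such that $\boldsymbol\varphi^o(k):=\mathbf a+k\mathbf z$ solves (11).*

*Proof.* For $\mathbf u\in\ker\mathbf K\cap\ker\mathbf C$, (10) and (9) give $\mathbf u^T\mathbf H\mathbf z=2\mathbf t^T\sum_j\mathbf R_j\boldsymbol\theta=0$. Thus $\mathbf H\mathbf z$ lies in $\operatorname{range}\mathbf K+\operatorname{range}\mathbf C^T$, say $\mathbf H\mathbf z=-\mathbf K\mathbf a+\mathbf C^T\boldsymbol\mu$. Using (6), (8) and (9),

$$
\mathbf z-\hat{\mathbf x}=(\mathbf I-\mathbf Q\mathbf C)\mathbf z=\mathbf M\mathbf F\mathbf z=\mathbf M(\mathbf W\mathbf z+\mathbf H\mathbf z)=\mathbf M[\mathbf W\mathbf z-\mathbf K(\mathbf a+k\mathbf z)],
$$

which is (11). ∎

### 3.1. Energy Dissipation

The difference of two solutions of (11), stacked at two consecutive times, is propagated by the transition matrix $\mathbf A$. Its increments are governed by $\mathbf T_m$, where

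$$
\mathbf A:=\begin{bmatrix}\mathbf I-\mathbf A_1&-\mathbf A_2\\ \mathbf I&\mathbf 0\end{bmatrix},\qquad
\mathbf T_m:=\mathbf A^{m+1}-\mathbf A^m. \tag{12}
$$

It helps to think of $\mathbf W$, $\mathbf H$ and $\mathbf K$ as the mass, damping and stiffness of a mechanical system. Such a system has only a finite amount of energy to dissipate, which suggests the following lemma.

**Lemma 2** *Under (a1) and (a2), $\sum_{m\ge0}\|\mathbf T_m\|^2<\infty$.*

*Proof.* Fix any $\boldsymbol\xi\in\mathbb R^{2Jn}$. Write $\mathbf A^m\boldsymbol\xi=[\mathbf u(m);\mathbf u(m-1)]$ and $\mathbf d(m):=\mathbf u(m)-\mathbf u(m-1)$, so that $\mathbf T_m\boldsymbol\xi=[\mathbf d(m+1);\mathbf d(m)]$. Define the energy

$$
\mathcal E(m):=\|\mathbf u(m)\|_{\mathbf K}^2+\|\mathbf d(m)\|_{\mathbf W}^2\ \ge 0.
$$

Abbreviate $\mathbf u(m)$, $\mathbf d(m)$, $\mathbf d(m+1)$ as $\mathbf u$, $\mathbf d$, $\mathbf d_+$. As in (11), $\mathbf d_+=\mathbf M(\mathbf W\mathbf d-\mathbf K\mathbf u)$. By (6), $\mathbf C\mathbf d_+=\mathbf 0$ and $\mathbf M\mathbf F\mathbf d_+=\mathbf d_+$, whence

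$$
\mathbf d_+^T\mathbf F\mathbf d_+=(\mathbf W\mathbf d-\mathbf K\mathbf u)^T\mathbf d_+.
$$

Using this to eliminate $\mathbf u^T\mathbf K\mathbf d_+$, and then using (8), we obtain

$$
\begin{aligned}
\mathcal E(m+1)-\mathcal E(m)
&=2\mathbf u^T\mathbf K\mathbf d_++\|\mathbf d_+\|_{\mathbf K+\mathbf W}^2-\|\mathbf d\|_{\mathbf W}^2\\
&=2\mathbf d^T\mathbf W\mathbf d_+-2\mathbf d_+^T\mathbf F\mathbf d_++\|\mathbf d_+\|_{\mathbf K+\mathbf W}^2-\|\mathbf d\|_{\mathbf W}^2\\
&=-\|\mathbf d_+\|_{2\mathbf H+\mathbf K}^2-\|\mathbf d_+-\mathbf d\|_{\mathbf W}^2.
\end{aligned} \tag{13}
$$

The form $2\mathbf H+\mathbf K$ is positive definite on $\ker\mathbf C$. Indeed, a vector of $\ker\mathbf C$ on which it vanishes lies in $\ker\mathbf K\cap\ker\mathbf H$, so it is as in (10) with $\mathbf t=\mathbf 0$. Let $\gamma>0$ be the minimum of this form on the unit sphere of $\ker\mathbf C$. Summing (13) over $m$ gives

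$$
\sum_{m\ge1}\|\mathbf d(m)\|^2\le\mathcal E(0)/\gamma. \tag{14}
$$

Hence $\sum_m\|\mathbf T_m\boldsymbol\xi\|^2<\infty$. Letting $\boldsymbol\xi$ run through the standard basis proves the claim. ∎

## 4. RD-LMMSE WITH NOISY LINKS

We now restore the noise. As in [9], let $\mathbf C_\eta(k)$ denote the covariance of $\delta\bar{\boldsymbol\varphi}(k):=[\delta\boldsymbol\varphi(k);\delta\boldsymbol\varphi(k-1)]$. Define also $\mathbf B:=[\mathbf I;\mathbf 0]$ and $\mathbf N:=(\mathbf I-\mathbf A)\mathbf B=[\mathbf A_1;-\mathbf I]$. What remains is the standard computation for white noise passing through a square-summable filter.

**Proposition 1** *Under (a1)–(a3), for all penalties $c_j,d_j>0$ and all deterministic initial values, recursion (5) satisfies*

$$
\lim_{k\to\infty}E[\delta\boldsymbol\varphi_j(k)]=[\hat{\mathbf s}_{\rm lmmse};\,\mathbf C_{xx}^{-1}\mathbf x],\qquad j=1,\dots,J. \tag{15}
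$$

*The entries of $\mathbf C_\eta(k)$ are bounded uniformly in $k$, and*

$$
\lim_{k\to\infty}\mathbf C_\eta(k)=\mathbf B\boldsymbol\Sigma\mathbf B^T+\sum_{m=0}^\infty\mathbf A^m\mathbf N\boldsymbol\Sigma\mathbf N^T(\mathbf A^T)^m, \tag{16}
$$

*where the series converges absolutely.*

*Proof.* Let $\boldsymbol\xi(k)$ stack $\boldsymbol\varphi-\boldsymbol\varphi^o$ at times $k$ and $k-1$. By Lemma 1, $\boldsymbol\xi(k+1)=\mathbf A\boldsymbol\xi(k)+\mathbf B\mathbf w(k)$. Therefore

$$
\begin{aligned}
\delta\bar{\boldsymbol\varphi}(k+1)-[\mathbf z;\mathbf z]&=\boldsymbol\xi(k+1)-\boldsymbol\xi(k)\\
&=\mathbf T_k\boldsymbol\xi(0)+\mathbf B\mathbf w(k)+\sum_{m=0}^{k-1}\mathbf T_m\mathbf B\,\mathbf w(k-1-m).
\end{aligned}
$$

The mean of the right side is $\mathbf T_k\boldsymbol\xi(0)$, which tends to zero by Lemma 2. This proves (15). By (a3), its covariance is

$$
\mathbf C_\eta(k+1)=\mathbf B\boldsymbol\Sigma\mathbf B^T+\sum_{m=0}^{k-1}\mathbf T_m\mathbf B\boldsymbol\Sigma\mathbf B^T\mathbf T_m^T. \tag{17}
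$$

By Lemma 2, these are the partial sums of an absolutely convergent series, so they are bounded and converge. Since $\mathbf T_m\mathbf B=-\mathbf A^m\mathbf N$, the limit is (16). ∎

The proof also gives an explicit bound. For $\boldsymbol\xi=\mathbf B\mathbf w$, the initial energy in Lemma 2 is $\mathbf w^T\mathbf D\mathbf w$. Thus (14) and the upper left block of (17) show that, at every $k$, the total variance of $\delta\boldsymbol\varphi(k)$ is at most $\operatorname{tr}\boldsymbol\Sigma+\gamma^{-1}\operatorname{tr}(\mathbf D\boldsymbol\Sigma)$.

### 4.1. Eigenvector Form of the Limit

Noise resilience is now established, and it remains to write (16) as in [9]. Let $\lambda_{A,1},\dots,\lambda_{A,2Jn}$ be the eigenvalues of $\mathbf A$, counted with multiplicity and ordered by decreasing modulus.

**Proposition 2** *Under (a1)–(a3), $\lambda_{A,i}=1$ for $i\le n$ and $|\lambda_{A,i}|<1$ for $i>n$. If $\mathbf A$ has a basis of right eigenvectors $\mathbf u_{A,i}$, with dual basis of left eigenvectors $\mathbf v_{A,i}$, then*

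$$
\lim_{k\to\infty}\mathbf C_\eta(k)=\mathbf B\boldsymbol\Sigma\mathbf B^T+\sum_{i=n+1}^{2Jn}\sum_{i'=n+1}^{2Jn}
\frac{\mathbf u_{A,i}\mathbf u_{A,i'}^T}{1-\lambda_{A,i}\lambda_{A,i'}}\;\mathbf v_{A,i}^T\mathbf N\boldsymbol\Sigma\mathbf N^T\mathbf v_{A,i'}. \tag{18}
$$

*Proof.* Since $\mathbf T_m\to\mathbf 0$, every eigenvalue satisfies $\lambda^m(\lambda-1)\to0$, so $\lambda=1$ or $|\lambda|<1$. If $(\mathbf A-\mathbf I)^2\boldsymbol\xi=\mathbf 0$, then $(\mathbf A-\mathbf I)\boldsymbol\xi=\mathbf T_m\boldsymbol\xi\to\mathbf 0$. Hence the multiplicity of the eigenvalue 1 equals $\dim\ker(\mathbf A-\mathbf I)$.

This kernel consists of the vectors $[\mathbf u;\mathbf u]$ with $\mathbf M\mathbf K\mathbf u=\mathbf 0$. For such $\mathbf u$, the identity $\mathbf F\mathbf M=\mathbf I-\mathbf C^T\mathbf Q^T$ gives $\mathbf K\mathbf u=\mathbf C^T\boldsymbol\mu$ for some $\boldsymbol\mu$. Multiplying by $\mathbf 1_J^T\otimes\mathbf I_n$ gives $\mathbf 0=[\mathbf 0;\mathbf C_{xx}\boldsymbol\mu]$, so $\boldsymbol\mu=\mathbf 0$. Thus $\ker\mathbf M\mathbf K=\ker\mathbf K$, which has dimension $n$.

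Given an eigenbasis, substitute $\mathbf A^m=\sum_i\lambda_{A,i}^m\mathbf u_{A,i}\mathbf v_{A,i}^T$ in (16). Indices $i\le n$ drop out, because $\mathbf v_{A,i}^T\mathbf N=(1-\lambda_{A,i})\mathbf v_{A,i}^T\mathbf B$. Summing the remaining geometric series gives (18). ∎

For the noise model of [9], $\mathbf B\boldsymbol\Sigma\mathbf B^T=\operatorname{diag}(\mathbf C_{\bar\eta\bar\eta}+\mathbf C_{\bar\eta_b\bar\eta_b},\mathbf 0)$ and

$$
\mathbf N\boldsymbol\Sigma\mathbf N^T=
\begin{bmatrix}\mathbf A_1&\mathbf A_1\\-\mathbf I&-\mathbf I\end{bmatrix}
\operatorname{diag}(\mathbf C_{\bar\eta\bar\eta},\mathbf C_{\bar\eta_b\bar\eta_b})
\begin{bmatrix}\mathbf A_1^T&-\mathbf I\\\mathbf A_1^T&-\mathbf I\end{bmatrix}.
$$

So (18) is formula (24) of [9], and Propositions 1 and 2 together give [9, Prop. 4].

A finite expression is also available without an eigenbasis. Take a Jordan form $\operatorname{diag}(\mathbf I_n,\boldsymbol\Lambda)$ of $\mathbf A$, and let the columns of $\mathbf U$ and $\mathbf V$ be the basis and dual basis vectors belonging to $\boldsymbol\Lambda$. Then $\mathbf A^m\mathbf N=\mathbf U\boldsymbol\Lambda^m\mathbf V^T\mathbf N$, so the series in (16) equals $\mathbf U\mathbf X\mathbf U^T$ with

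$$
\operatorname{vec}\mathbf X=(\mathbf I-\boldsymbol\Lambda\otimes\boldsymbol\Lambda)^{-1}\operatorname{vec}(\mathbf V^T\mathbf N\boldsymbol\Sigma\mathbf N^T\mathbf V).
$$

## 5. EXAMPLES

Here we show that the statement in [9] needs the two conditions we made explicit. The proofs above do not depend on this section.

**Connected bridge neighborhoods.** Read literally, [9, Def. 1] asks only that each sensor have a bridge neighbor, and that each bridge have another within two hops. The path on sensors $1,\dots,6$ with $\mathcal B=\{1,2,5,6\}$ meets these requirements, yet no message crosses the link between sensors 3 and 4.

More generally, if the bridge neighborhoods cover the network but violate (a1), the sensors split into two groups that exchange no messages. The iterates of one group do not depend on the data of the other, whereas $\mathbf C_{xx}^{-1}\mathbf x$ does. Hence (a1) is necessary for (15) to hold for all $\mathbf x$.

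**Existence of an eigenbasis.** The conditions

$$
\mathbf C\mathbf u=\mathbf 0,\qquad \mathbf R_j\mathbf u_j=\mathbf 0\ \ \forall j,\qquad \bar{\mathbf u}_b=\mathbf 0\ \ \forall b\in\mathcal B
$$

are $L+Jp+|\mathcal B|n$ linear equations in $Jn$ unknowns. They have a solution $\mathbf u\ne\mathbf 0$ whenever

$$
(J-1)L>|\mathcal B|(L+p). \tag{19}
$$

This solution has $\mathbf H\mathbf u=\mathbf W\mathbf u=\mathbf 0$, so $\mathbf A_2\mathbf u=\mathbf 0$ and $\mathbf A_1\mathbf u=\mathbf M\mathbf F\mathbf u=\mathbf u$. The vector $\mathbf g:=\mathbf N\mathbf u=[\mathbf u;-\mathbf u]$ then satisfies $\mathbf A\mathbf g=[\mathbf 0;\mathbf u]\neq\mathbf 0$ and $\mathbf A^2\mathbf g=\mathbf 0$. Thus $\mathbf g$ lies outside the span of the eigenvectors, and $\mathbf A$ is not diagonalizable. For the dimensions simulated in [9], namely $J=30$, $L=150$ and $p=2$, condition (19) holds whenever $|\mathcal B|\le28$.

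Suppose further that the link noises have nonsingular covariances, and that every sensor hears a bridge other than itself. In [9], $\bar{\boldsymbol\eta}(k)=\mathbf M\boldsymbol\zeta(k)$, where $\boldsymbol\zeta_j(k)$ is $\mathbf P_j$ times the total noise that sensor $j$ receives from its bridges. The covariance of $\boldsymbol\zeta(k)$ is then nonsingular, so $\mathbf u\in\operatorname{range}\mathbf M\subseteq\operatorname{range}\boldsymbol\Sigma$.

It follows that $\mathbf g$ lies in the range of $\mathbf N\boldsymbol\Sigma\mathbf N^T$. It therefore lies in the range of the series in (16), whose terms are positive semidefinite. The range of the double sum in (18), however, lies in the span of the eigenvectors. So (18) fails for every choice of eigenvectors, while (16) remains valid. A concrete instance is the complete graph with $J=4$, $L_j=p=1$ and $\mathcal B=\{1,2\}$, where (19) reads $12>10$.

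## 6. CONCLUSIONS

We gave a self-contained proof that RD-LMMSE converges in the mean with bounded, convergent covariance, assuming connected bridge neighborhoods, nonsingular data covariance and zero-mean white link noise. The proof subtracts one linearly growing solution and applies one energy identity to what remains. The resulting series for the limiting covariance needs no further assumption, and it reduces to the eigenvector formula of [9] whenever the transition matrix is diagonalizable.
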